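# On the exact convergence rate of the proximal point algorithm and the identification of degenerate indices in subanalytic monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point algorithm (PPA) for a maximal monotone operator on $\mathbb R^n$ that has a zero and a subanalytic graph. The step sizes are bounded away from zero, and their partial sums $t_k$ grow by at most a constant factor per iteration. No error bound, uniqueness or nondegeneracy is assumed. We show that every generated sequence either converges at least Q-linearly, or has an error bounded above and below by constant multiples of $t_k^{-a}$, where $a$ belongs to a finite set of positive rationals. In both cases the distance to the limit is eventually at most a constant times $t_k$ times the residual. The constants depend on the sequence. It follows that the rule of Yamashita, Dan and Fukushima identifies the degenerate indices of the limit for every solvable analytic monotone complementarity problem. The rule can fail for $C^\infty$ problems, and for $C^1$ problems with a Hölder error bound. The same two alternatives hold for the iterates of any semialgebraic averaged mapping with a fixed point.

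## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Equivalently, $x$ is a zero of $H_F(x):=\min\{x,F(x)\}$. Suppose that $F$ is monotone and that the solution set $X$ is nonempty. A solution $x^*$ divides the indices into the sets
$$P(x^*):=\{i\mid x_i^*>0\},\quad N(x^*):=\{i\mid F_i(x^*)>0\},\quad C(x^*):=\{i\mid x_i^*=F_i(x^*)=0\}.$$
The indices in $C(x^*)$ are called degenerate.

Facchinei, Fischer and Kanzow [10] showed how to recognize these sets near an isolated solution. Yamashita, Dan and Fukushima [19] removed the need for isolation. They run the proximal point algorithm (PPA) with parameters $c_k=\alpha^k$, and compare $x_i^k$ and $F_i(x^k)$ with
$$\rho_k:=\sqrt{\|H_F(x^k)\|/c_k}.\tag{1.1}$$
Their result rests on an estimate of the distance to the limit $x^*$ of the sequence,
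$$\|x^k-x^*\|\le K\,\|H_F(x^k)\|/c_k .\tag{1.2}$$
They derive (1.2) from the local error bound $\operatorname{dist}(x,X)\le K\|H_F(x)\|$. A condition of this kind also underlies the algorithm of [7] and the recent identification theory for degenerate problems in [8]. It fails already for $F(x)=x^3$.

We shall prove that (1.2) holds without this condition whenever $F$ is analytic. The estimate would fail if the iterates repeatedly slowed down while still relatively far from their limit. To exclude this we need a *lower* bound on the error, and we obtain it by determining the exact order of convergence of every sequence.

Without a Lipschitz error bound, most known results are upper bounds. Analytic problems have a Hölder error bound with some exponent $\gamma$. This justifies a logarithmic identification threshold near an isolated solution [10], and it gives rate estimates for the PPA [14], for cyclic projections [5] and for averaged iterations [4]. The estimate in [4] is $O(k^{-\gamma/(2(1-\gamma))})$. For minimization problems, upper bounds also follow from the Łojasiewicz gradient inequality [1]. As Section 5 shows, a Hölder error bound does not imply (1.2).

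Exact rates are known in more special situations. Ochiai, Sekiguchi and Waki [16] obtained them for alternating projections between certain semialgebraic sets and linear subspaces. Kurdyka, Mostowski and Parusiński [13] attached to each trajectory of an analytic gradient flow one of finitely many rational exponents. Decay rates of gradient-like evolution equations are classified in [6, 12]. These arguments for flows use a potential function or a self-adjoint leading part, which a monotone operator need not have.

We consider a maximal monotone operator $T$ with a zero and a subanalytic graph. The PPA has step sizes $\lambda_k=1/c_k$ with partial sums $t_k$, where $\inf\lambda_k>0$ and $\lambda_k=O(t_k)$. We prove that each sequence either converges at least Q-linearly or satisfies
$$\|x^k-x^*\|\asymp t_k^{-a}$$
for one of finitely many rationals $a>0$. Here $\asymp$ means that the ratio eventually lies between two positive constants. In both cases
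$$\|x^k-x^*\|\le K\,t_k\operatorname{dist}(0,T(x^k))$$
for large $k$, with $K$ depending on the sequence. Thus the elapsed time takes the place of the missing error bound constant. The proof also covers the iterates of subanalytic averaged mappings. For these it doubles the exponent of [4], and the resulting exponent is optimal when the fixed point is unique and $\gamma<1$ is the best Hölder exponent.

Section 2 describes the algorithms and the facts we use. Section 3 proves the main theorem, and Section 4 deduces the identification result. Section 5 gives examples that show the limits of these results. Section 6 treats averaged mappings and semidefinite programming.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$. For standard facts on monotone operators we refer to [2]. Given a maximal monotone operator $T$ on $\mathbb R^n$, let
$$X:=T^{-1}(0),\qquad e(x):=\operatorname{dist}(0,T(x))\in[0,\infty].$$

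**Definition 2.1** *A mapping $G:\mathbb R^n\to\mathbb R^n$ is averaged if $G=(1-\omega)I+\omega R$ for some $\omega\in(0,1)$ and some nonexpansive $R$.*

We call a set or a function *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ [9]. This class contains the semialgebraic sets and is closed under first-order definitions. A set is *subanalytic* if its intersection with every ball is definable. In particular, analytic mappings on $\mathbb R^n$ have subanalytic graphs. We use two known facts.

**Theorem 2.2** [9, Sections 4 and 5]

(i) *A bounded definable function on $(0,1)$ has a limit at $0$.*

(ii) *Let $g:Y\times(0,1)\to[0,\infty)$ be definable. There is a finite set $\Theta\subset\mathbb Q$ such that, for each $y\in Y$, either $g(y,r)=0$ for all small $r$, or $g(y,r)/r^\theta$ has a positive finite limit as $r\downarrow0$ for some $\theta\in\Theta$.*

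We treat two kinds of iteration together.

- *Proximal case:* $G_k:=(I+\lambda_kT)^{-1}$ with $\lambda_k>0$.
- *Averaged case:* $G_k:=G$ is a fixed averaged mapping, $T:=I-G$ and $\lambda_k:=1$. This $T$ is continuous and monotone, hence maximal monotone.

In both cases let $t_k:=\lambda_0+\dots+\lambda_{k-1}$. We allow relative errors as in Rockafellar [18].

**Algorithm 2.3**

Step 0: Choose $x^0\in\mathbb R^n$ and tolerances $\delta_k\ge0$. Set $k:=0$.

Step 1: Find $x^{k+1}$ with $\|x^{k+1}-G_k(x^k)\|\le\delta_k\|x^{k+1}-x^k\|$.

Step 2: Increase $k$ by one and return to Step 1.

Each $G_k$ is nonexpansive and has fixed point set $X$. There is $\sigma>0$ such that, for all $x\in\mathbb R^n$ and $p\in X$,
$$\|G_k(x)-p\|^2+\sigma\|x-G_k(x)\|^2\le\|x-p\|^2,\tag{2.1}$$
$$e(G_k(x))\le\|x-G_k(x)\|/\lambda_k\le e(x).\tag{2.2}$$
Moreover, $(x-G_k(x))/\lambda_k$ belongs to $T(G_k(x))$ in the proximal case and equals $T(x)$ in the averaged case.

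An *orbit* is a sequence $y^i,y^{i+1},\dots$ with $y^{k+1}=G_k(y^k)$, started at any index $i$. The distance between two orbits is nonincreasing. By (2.2), $e$ is nonincreasing along an orbit, and
$$\|y^k-y^i\|\le(t_k-t_i)\,e(y^i)\qquad(k>i).\tag{2.3}$$

## 3 Exact convergence rates

We first describe the idea. To each direction at $x^*$ we assign an order $\theta$, meaning that the least residual near that direction, at distance $r$, is about $r^\theta$. Only finitely many orders occur, so the corresponding time scales $r^{1-\theta}$ are widely separated for small $r$. We show that an orbit which runs for much longer than one time scale must approach the slower directions. An orbit near the slow directions moves little for a long time, and that time is enough to bring it close to them again. Hence it can never return to a faster rate of convergence.

**Assumption 3.1**

(i) $T$ is maximal monotone, its graph is subanalytic, and $X\neq\emptyset$.

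(ii) There are $\lambda_*,\Gamma>0$ with $\lambda_k\ge\lambda_*$ for $k\ge 0$ and $\lambda_k\le\Gamma t_k$ for $k\ge1$.

(iii) $\sum_k\delta_k<\infty$.

Condition (ii) holds for constant, polynomially growing and geometrically growing step sizes.

**Theorem 3.2** *Under Assumption 3.1, a sequence generated by Algorithm 2.3 converges to some $x^*\in X$. There is a finite set $\mathcal A$ of positive rationals, depending only on $T$ and $x^*$, such that $r_k:=\|x^k-x^*\|$ satisfies one of the following.*

(a) *There are $q<1$ and $K$ with $r_{k+1}\le\min\{q,\,K(\delta_k+1/\lambda_k)\}\,r_k$ for all large $k$.*

(b) *$r_k\asymp t_k^{-a}$ for some $a\in\mathcal A$.*

*In both cases there is $K$ such that, for all large $k$,*
$$r_k\le K\,\frac{t_k}{\lambda_k}\,\|x^k-G_k(x^k)\|\le K\,t_k\,e(x^k).\tag{3.1}$$
*The constants may depend on the sequence.*

**Remark 3.3** (i) By Step 1, the first inequality in (3.1) also holds with $\|x^{k+1}-x^k\|$ in place of $\|x^k-G_k(x^k)\|$, after enlarging $K$.

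(ii) Case (a) includes finite termination. It implies $t_k^{\,p}r_k\to0$ for every $p>0$. Indeed, in one step this quantity is multiplied by at most $q+o(1)$ if $\lambda_k\le\sqrt{t_k}$, and by $o(1)$ otherwise. So (a) and (b) exclude each other.

We prove the theorem after five lemmas. The first compares the inexact sequence with orbits.

**Lemma 3.4** *The sequence $\{x^k\}$ converges to some $x^*\in X$. There are $\eta_i\to0$ such that, for all large $i$, the orbit with $y^i=x^i$ satisfies*
$$\|x^k-y^k\|\le\eta_i\operatorname{dist}(x^i,X)\qquad(k\ge i).\tag{3.2}$$
*Moreover, $r_k\le2r_i$ for $k\ge i$, and $r_i\le3\operatorname{dist}(x^i,X)$.*

**Proof.** Let $\delta_k\le1/2$ for $k\ge i$. Let $p$ be the point of $X$ nearest to $x^i$, and put $d:=\|x^i-p\|$. Then
$$\|x^{k+1}-x^k\|\le2\|G_k(x^k)-x^k\|\le4\|x^k-p\|\le 4(\|x^k-y^k\|+d).$$
Hence $\|x^k-y^k\|+d$ grows by at most the factor $1+4\delta_k$ in step $k$. This proves (3.2) with $\eta_i:=\prod_{k\ge i}(1+4\delta_k)-1$.

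By (2.1) and (2.2), every orbit is bounded and satisfies $e(y^k)\to0$. It has a cluster point in $X$, because the graph of $T$ is closed, and it converges to that point by (2.1). Now (3.2) shows that $\{x^k\}$ is bounded, and then that it is a Cauchy sequence with limit in $X$. Finally, (3.2) gives $r_k\le(1+\eta_i)r_i$. It also gives $r_i\le(2+\eta_i)d$, since the limit of the orbit is within $d$ of $p$. □

For the rest of this section we translate so that $x^*=0$. For $z\in\mathbb R^n$, $\varepsilon>0$ and $r\in(0,1)$, let
$$g(z,\varepsilon,r):=\min\bigl\{1,\ \inf\{e(x)\mid x\in B(rz,\varepsilon r)\cap B(0,1)\}\bigr\}.$$
This function involves only a bounded part of the graph of $T$, so it is definable. When $g<1$, the infimum is attained.

Theorem 2.2 (ii) assigns to $(z,\varepsilon)$ an exponent $\theta(z,\varepsilon)$ in a finite set $\Theta\cup\{\infty\}$, where $\infty$ means that $g$ vanishes for small $r$. This exponent is nondecreasing in $\varepsilon$. We define the *order* of $z$ by
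$$\operatorname{ord}(z):=\min_{\varepsilon>0}\theta(z,\varepsilon).$$
It is a directional error bound exponent, in the spirit of the directional regularity of [11]. Let $1=\theta_0<\theta_1<\dots<\theta_m$ consist of $1$ and the elements of $\Theta$ larger than $1$, and put
$$\mathcal A:=\{1/(\theta_j-1)\mid 1\le j\le m\}.$$
We shall use repeatedly that $\operatorname{ord}(z)>\theta_{j-1}$ implies $\operatorname{ord}(z)\ge\theta_j$.

**Lemma 3.5** *Let $\theta$ be a real number.*

(i) *We have $\operatorname{ord}(sz)=\operatorname{ord}(z)$ for $s>0$, and $\{z\mid\operatorname{ord}(z)\ge\theta\}$ is closed.*

(ii) *If $\operatorname{ord}(z)\ge\theta>0$ and $\varepsilon>0$, there is $M>0$ such that, for all small $r$, the ball $B(rz,\varepsilon r)$ contains a point $u$ with $e(u)\le Mr^\theta$.*

(iii) *If $\operatorname{ord}(z)\le\theta$, there are $\varepsilon\in(0,1)$ and $\mu>0$ such that, for all small $r$, we have $e\ge\mu r^\theta$ on $B(rz,\varepsilon r)$.*

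**Proof.** Parts (ii) and (iii) follow directly from the definition. For (i), note that $g(sz,s\varepsilon,r)=g(z,\varepsilon,sr)$ for small $r$, and that $g(z',\varepsilon/2,r)\ge g(z,\varepsilon,r)$ when $\|z'-z\|\le\varepsilon/2$. □

Next we magnify $T$ at the origin. Part (ii) below is the regularizing effect of Bénilan and Crandall [3], whose short argument we include.

**Lemma 3.6** *Let $\theta>1$ be rational and $T_r(z):=r^{-\theta}T(rz)$. There is a maximal monotone operator $A$ with the following properties.*

(i) *Every point of the graph of $A$ is the limit, as $r\downarrow0$, of points of the graph of $T_r$.*

(ii) *If $\zeta:[0,L]\to\mathbb R^n$ is Lipschitz and $-\zeta'\in A(\zeta)$ almost everywhere, then*
$$(\theta-1)\,s\,\|\zeta'(s)\|\le\|\zeta(0)\|+\|\zeta(s)\|\qquad\text{for almost every } s.$$

**Proof.** Let $J_r:=(I+T_r)^{-1}$ and fix $w$. Since $0\in T_r(0)$, we have $\|J_r(w)\|\le\|w\|$. The point $z=J_r(w)$ is determined by $r^\theta(w-z)\in T(rz)$, which for $r<1$ involves a bounded part of the graph. Thus $r\mapsto J_r(w)$ is definable, and it has a limit $J(w)$ by Theorem 2.2 (i).

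The mapping $J$ is firmly nonexpansive on $\mathbb R^n$. By Minty's theorem it is the resolvent of a maximal monotone operator $A$, whose graph consists of the points $(J(w),w-J(w))$. This proves (i).

Let $(p,v)$ in the graph of $A$ be the limit of $(p_r,v_r)$ as in (i), and let $0<\kappa<1$. Then $(\kappa p_{\kappa r},\kappa^\theta v_{\kappa r})$ lies in the graph of $T_r$. By (i), its limit $(\kappa p,\kappa^\theta v)$ is monotonically related to the whole graph of $A$, and hence belongs to it.

Therefore $s\mapsto\kappa\zeta(\kappa^{\theta-1}s)$ solves the same inclusion as $\zeta$. Monotonicity gives
$$\|\zeta(s)-\kappa\zeta(\kappa^{\theta-1}s)\|\le(1-\kappa)\|\zeta(0)\|.$$
Dividing by $1-\kappa$ and letting $\kappa\uparrow1$, we obtain $\|\zeta(s)+(\theta-1)s\zeta'(s)\|\le\|\zeta(0)\|$ wherever $\zeta$ is differentiable. □

The next lemma shows that a long orbit ends near a direction of higher order.

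**Lemma 3.7** *Let $0\le j\le m$. Consider a sequence of finite orbits $y^i,\dots,y^k$ and radii $r$, all depending on an index $\nu$, such that*
$$\|y^i\|\le r,\qquad r\to0,\qquad(t_k-t_i)\,r^{\theta_j-1}\to\infty,\qquad y^k/r\to z$$
*as $\nu\to\infty$. Then $\operatorname{ord}(z)>\theta_j$.*

**Proof.** We use induction on $j$. Put $\theta:=\theta_j$ and suppose that $\operatorname{ord}(z)\le\theta$. Take $\varepsilon$ and $\mu$ from Lemma 3.5 (iii). For large $\nu$,
$$e(p)\ge\mu r^\theta\quad\text{whenever } \|p-y^h\|\le\varepsilon r/2 \text{ for some } h\in[i,k].\tag{3.3}$$
Indeed, the orbit started from $p$ at index $h$ lies in $B(rz,\varepsilon r)$ at index $k$, and $e$ is nonincreasing along it.

Let $s_h:=\lambda_hr^{\theta-1}$ be the rescaled step sizes. By (2.2) and (3.3), $\|y^{h+1}-y^h\|\ge\mu rs_h$. Hence (2.1) and the hypothesis give
$$\sum_{h=i}^{k-1}s_h^2\le D:=\frac1{\sigma\mu^2},\qquad\sum_{h=i}^{k-1}s_h\to\infty.\tag{3.4}$$
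For $j=0$ this is impossible, since then $s_h\ge\lambda_*$.

Let $j\ge1$, and fix $L>4/((\theta-1)\mu)$. For any $\eta>0$, at most $D/\eta^2$ of the $s_h$ exceed $\eta$, and these have sum at most $D/\eta$. Letting $\eta\to0$ slowly, we can therefore choose, for large $\nu$, a block of consecutive steps on which $\sum s_h\ge L+2$ and $\max s_h\to0$.

Let $l$ be the first index at which one unit of rescaled time has elapsed in this block. Passing to a subsequence, let $y^l/r\to z'$. Since $r^{\theta_{j-1}-\theta}\to\infty$, the induction hypothesis applies to $y^i,\dots,y^l$ and gives $\operatorname{ord}(z')\ge\theta$. By Lemma 3.5 (ii), there are points $u^l$ with
$$\|u^l-y^l\|\le\varepsilon r/4,\qquad e(u^l)\le Mr^\theta,$$
where $M$ is independent of $\nu$. The orbit $u^h$, $h\ge l$, stays within $\varepsilon r/4$ of $y^h$.

Let $\zeta_\nu:[0,L]\to B(0,2)$ interpolate linearly the values $u^h/r$ at the times $(t_h-t_l)r^{\theta-1}$. By (2.2), it is Lipschitz with constant $M$. Also $-\zeta_\nu'(s)\in T_r(\xi_\nu(s))$, where $\xi_\nu(s)$ is an endpoint of the current segment. Because $\max s_h\to0$, along a subsequence both $\zeta_\nu$ and $\xi_\nu$ converge uniformly to a Lipschitz function $\zeta$, and $\zeta_\nu'\to\zeta'$ weakly in $L^2$.

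Take $(p,v)$ in the graph of $A$, with approximations $(p_r,v_r)$ from Lemma 3.6 (i). The inequality $(-\zeta_\nu'-v_r)^T(\xi_\nu-p_r)\ge0$ passes to the limit and gives $(-\zeta'-v)^T(\zeta-p)\ge0$ almost everywhere. Using a countable dense subset of the graph and the maximality of $A$, we obtain $-\zeta'\in A(\zeta)$ almost everywhere.

By Lemma 3.6 (ii) and the choice of $L$, there are $s\in(0,L)$ and $v\in A(\zeta(s))$ with $\|v\|<\mu$. Approximate $(\zeta(s),v)$ by points $(p_r,v_r)$ of the graph of $T_r$. For large $\nu$ we have $e(rp_r)<\mu r^\theta$. But $rp_r$ is within $o(r)$ of some $u^h$ in the block, and hence within $\varepsilon r/2$ of $y^h$. This contradicts (3.3). □

We now show that an orbit cannot escape from the slow directions.

**Lemma 3.8** *Let $\theta=\theta_j$ with $j\ge1$, and suppose that $S:=\{z\mid\|z\|=1,\ \operatorname{ord}(z)\ge\theta\}$ is nonempty. Put $\psi(x):=\operatorname{dist}(x/\|x\|,S)$ and $\varepsilon_0:=1/40$. There are $\tau,\kappa,\bar r>0$ with the following property. Let an orbit satisfy $0<r:=\|y^i\|\le\bar r$ and $\psi(y^i)\le\varepsilon_0$, and let $k$ be the first index with $t_k-t_i\ge\tau r^{1-\theta}$. Then*
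$$\|y^l\|\ge\tfrac34r\quad(i\le l<k),\qquad\|y^k\|^\theta\ge\kappa\min\{r^\theta,\ r/\lambda_{k-1}\}.\tag{3.5}$$
*Moreover, $\psi(y^k)\to0$ as $r\to0$, uniformly over such orbits.*

**Proof.** Put $d:=y^i/r$, and apply Lemma 3.5 (ii) to the points of a finite $\varepsilon_0$-net of $S$. We obtain $M$ and $\bar r$, independent of the orbit, such that for every $s\in(0,\bar r]$ there is $u(s)$ with
$$\|u(s)-sd\|\le3\varepsilon_0s,\qquad e(u(s))\le Ms^\theta .$$
Set $\tau:=\varepsilon_0/M$. Comparing with the orbit from $u(r)$ and using (2.3), we have
$$\|y^l-y^i\|\le6\varepsilon_0r+(t_l-t_i)Mr^\theta .\tag{3.6}$$
For $l<k$ this is at most $7\varepsilon_0r$, which proves the first part of (3.5).

The second part holds with $\kappa=\varepsilon_0^{2\theta}$ if $\|y^k\|>\varepsilon_0^2r$. In the averaged case this is always so for small $\bar r$, by (3.6) and $\lambda_{k-1}=1$. So consider the proximal case with $\|y^k\|\le\varepsilon_0^2r$. Put $\lambda:=\lambda_{k-1}$ and $v:=(y^{k-1}-y^k)/\lambda\in T(y^k)$. For every $s\in(0,r]$ with $\|y^k\|\le\varepsilon_0s$,
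$$\|\lambda v/r-d\|\le8\varepsilon_0,\qquad\|(u(s)-y^k)/s-d\|\le4\varepsilon_0 .$$
Let $w$ be the element of least norm in $T(u(s))$. Monotonicity gives
$$0.68\,\frac{rs}{\lambda}\le v^T(u(s)-y^k)\le w^T(u(s)-y^k)\le1.1\,Ms^{\theta+1}.$$
Thus $r/\lambda\le2Ms^\theta$. In particular $y^k\ne0$, since otherwise we could let $s\downarrow0$. Taking $s=\|y^k\|/\varepsilon_0$ gives
$$e(y^k)\le\|v\|\le 2r/\lambda\le4M\varepsilon_0^{-\theta}\|y^k\|^\theta,\tag{3.7}$$
which completes the proof of (3.5).

For the last assertion, take a sequence of such orbits with $r\to0$ and $y^k/\|y^k\|\to z$. It suffices to show that $z\in S$. If $\|y^k\|\le\varepsilon_0^2r$ infinitely often, then (3.7) and Lemma 3.5 (iii) exclude $\operatorname{ord}(z)<\theta$. Otherwise a subsequence of $y^k/r$ converges to a positive multiple of $z$. Lemma 3.7, applied with $j-1$, then gives $\operatorname{ord}(z)\ge\theta$. □

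**Proof of Theorem 3.2.** If $r_k=0$ for infinitely many $k$, the sequence is eventually constant by Lemma 3.4, and all assertions hold. So assume that $r_k>0$ for large $k$, and let $\Omega$ be the compact set of cluster points of $x^k/r_k$.

Let $z\in\Omega$. Since $\operatorname{dist}(x^k,X)\ge r_k/3$,
$$\operatorname{dist}(x,X)\ge r_k/8\quad\text{for all }x\in B(r_kz,r_k/8)\tag{3.8}$$
holds for infinitely many $k$. Hence $\operatorname{ord}(z)<\infty$. Define
$$\theta:=\max\Bigl\{1,\ \max_{z\in\Omega}\operatorname{ord}(z)\Bigr\}.\tag{3.9}$$
By Lemma 3.5 (iii) and the compactness of $\Omega$, there are $\varepsilon,\mu>0$ such that
$$e\ge\mu r_k^\theta\quad\text{on }B(x^k,\varepsilon r_k)\tag{3.10}$$
for all large $k$. Either $G_k(x^k)$ lies outside this ball, or (2.2) and (3.10) apply to it. Thus
$$\|x^k-G_k(x^k)\|\ge\min\{\varepsilon r_k,\ \mu\lambda_kr_k^\theta\}.\tag{3.11}$$

*The case $\theta=1$.* By (3.11), $\|x^k-G_k(x^k)\|$ is at least a fixed multiple of $r_k$. This gives (3.1), because $t_k/\lambda_k\ge1/\Gamma$. Together with (2.1) and $\|x^{k+1}-G_k(x^k)\|\le4\delta_kr_k$, it also gives $r_{k+1}\le qr_k$ for some $q<1$.

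If $G_k(x^k)\notin B(x^{k+1},\varepsilon r_{k+1})$, then $\varepsilon r_{k+1}\le4\delta_kr_k$. Otherwise (3.10) and (2.2) give $\mu r_{k+1}\le e(G_k(x^k))\le2r_k/\lambda_k$. This proves (a).

From now on let $\theta=\theta_j>1$ and $b:=\theta-1$. We prove (b) with $a=1/b$.

*The upper bound.* Choose $q\in(0,1)$ with $(1+\Gamma)q^b\le1/2$. We claim that there is $L>0$ such that, for all large $i$,
$$t_k-t_i\ge Lr_i^{-b}\ \Longrightarrow\ r_k\le qr_i .\tag{3.12}$$
Otherwise there are pairs $(i,k)$ with $i\to\infty$, $(t_k-t_i)r_i^b\to\infty$ and $r_k>qr_i$. Let $z$ be a cluster point of $x^k/r_i$. By (3.2) and Lemma 3.7, $\operatorname{ord}(z)>\theta$. But $z$ is a positive multiple of a point of $\Omega$, which contradicts (3.9).

Starting from a large $i_0$, let $i_{p+1}$ be the first index $k$ with $t_k-t_{i_p}\ge Lr_{i_p}^{-b}$. Put $w_p:=t_{i_p}r_{i_p}^b$. Since $t_k\le(1+\Gamma)t_{k-1}$, (3.12) gives
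$$w_{p+1}\le(1+\Gamma)q^b(w_p+L)\le(w_p+L)/2 .$$
So $\{w_p\}$ is bounded. For $i_p\le k<i_{p+1}$ we have $t_kr_k^b\le2^b(w_p+L)$. Hence $t_kr_k^b\le W$ for some $W$ and all large $k$.

*The lower bound.* The set $S$ of Lemma 3.8 meets $\Omega$. Hence $\psi(x^i)\le\varepsilon_0$ for arbitrarily large $i$. Take such an $i$, and let $k$ be the index given by Lemma 3.8 for the orbit with $y^i=x^i$. By (3.2) and (3.5), $r_l\ge r_i/2$ for $i\le l<k$. The upper bound then gives
$$\lambda_{k-1}\le\Gamma t_{k-1}\le2^b\,\Gamma Wr_i^{-b}.$$
By (3.5), $\|y^k\|\ge2\kappa_1r_i$ for some $\kappa_1\in(0,1/2]$ independent of $i$. Now (3.2) and the last assertion of Lemma 3.8 show that, once $i$ is large enough,
$$r_l\ge\kappa_1r_i\quad(i\le l\le k),\qquad t_k\ge\tau r_i^{-b},\qquad\psi(x^k)\le\varepsilon_0 .$$
We can therefore repeat the argument from $k$. This produces a new sequence of indices $i_0<i_1<\cdots$, each consecutive pair of which has these properties. For $i_{p+1}\le l\le i_{p+2}$,
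$$r_l\ge\kappa_1^2\,r_{i_p}\ge\kappa_1^2\,(\tau/t_l)^{1/b}.$$
This proves (b).

Finally, insert this lower bound in (3.11). Since $\lambda_k/t_k\le\Gamma$, the right-hand side is at least a fixed multiple of $r_k\lambda_k/t_k$. This is the first inequality in (3.1), and the second follows from (2.2). □

The exponent $a$ is related to Hölder error bounds as follows.

**Corollary 3.9** *In the setting of Theorem 3.2, consider the condition*
$$\operatorname{dist}(x,X)\le K\,e(x)^\gamma\quad\text{for some $K$ and all $x$ near }x^*.\tag{3.13}$$

(i) *If (3.13) holds with $\gamma\in(0,1)$, then $r_k=O(t_k^{-\gamma/(1-\gamma)})$.*

(ii) *Suppose that $X=\{x^*\}$ and that (3.13) fails for $\gamma=1$. Then it holds for a largest $\gamma\in(0,1)$. For this $\gamma$, the exact iteration satisfies $r_k\asymp t_k^{-\gamma/(1-\gamma)}$ for all $x^0$ in an open set whose closure contains $x^*$.*

**Proof.** (i) By (3.8) and (3.13), $\operatorname{ord}(z)\le1/\gamma$ on $\Omega$. Hence $a\ge\gamma/(1-\gamma)$ in case (b). In case (a), use Remark 3.3 (ii).

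(ii) The order is finite on the unit sphere. Let $\theta$ be its maximum there. By Lemma 3.5 (iii) and compactness, $e(x)\ge\mu\|x\|^\theta$ near $0$. So $\theta>1$, and (3.13) holds with $\gamma=1/\theta$. Lemma 3.5 (ii) shows that no larger exponent is possible.

If $x^0\neq0$ is small and $\psi(x^0)<\varepsilon_0$, then Lemma 3.8 can be applied repeatedly. The orbit never reaches $0$, and $\Omega$ meets the closed set $S$. Thus the number in (3.9) is $\theta$, and $a=1/(\theta-1)$. □

## 4 Identification of degenerate indices

We return to NCP($F$) and the version of the PPA used in [19, 20]. Fix $0<\beta<\alpha<1$, and put
$$c_k:=\alpha^k,\qquad F^k(x):=F(x)+c_k(x-x^k).$$
The next iterate is any point satisfying
$$\|H_{F^k}(x^{k+1})\|\le\beta^k\min\{1,\|x^{k+1}-x^k\|\}.\tag{4.1}$$
With $\rho_k$ from (1.1), the estimates of [19] are
$$P^k:=\{i\mid x_i^k>\rho_k\ge F_i(x^k)\},\qquad N^k:=\{i\mid F_i(x^k)>\rho_k\ge x_i^k\},$$
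$$C^k:=\{i\mid \max\{x_i^k,F_i(x^k)\}\le\rho_k\}.$$

**Theorem 4.1** *Let $F$ be monotone and locally Lipschitz on $\mathbb R^n$, with a subanalytic graph; for example, let $F$ be monotone and analytic. Suppose that NCP($F$) has a solution. Then every sequence satisfying (4.1) converges to a solution $x^*$, and the following hold.*

(i) *The convergence is at least Q-linear. Either it is finite or Q-superlinear, or $\|x^k-x^*\|\asymp c_k^{\,a}$ for a rational $a>0$.*

(ii) *There is $K$, depending on the sequence, such that for all large $k$*
$$K^{-1}\|x^k-x^*\|\le\|H_F(x^k)\|/c_k\le K\|x^{k-1}-x^*\| .$$

(iii) *For all large $k$, $P^k=P(x^*)$, $N^k=N(x^*)$ and $C^k=C(x^*)$.*

The next lemma is a variant of Pang's bound [17]. It lets us dispense with the global Lipschitz condition of [19] as well.

**Lemma 4.2** *Let $\Phi$ be strongly monotone on $\mathbb R^n$ with modulus $c$, let $v\in\mathbb R^n$, and let $p$ solve NCP($\Phi-v$). For any $x$, with $h:=H_\Phi(x)$,*
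$$\|x-p\|\le\|h\|+\bigl(\|v\|+\|h\|+\|\Phi(p+h)-\Phi(p)\|\bigr)/c .$$

**Proof.** Put $w:=x-h-p$. The pairs $(x-h,\Phi(x)-h)$ and $(p,\Phi(p)-v)$ are both nonnegative and complementary. Hence $w^T(\Phi(x)-h-\Phi(p)+v)\le0$, and
$$c\|w\|^2\le w^T(\Phi(x)-\Phi(p+h))\le w^T\bigl(h-v+\Phi(p)-\Phi(p+h)\bigr).$$
The assertion follows from the Cauchy–Schwarz inequality. □

**Proof of Theorem 4.1.** Let $T$ be the sum of $F$ and the normal cone operator of $\mathbb R^n_+$. It is maximal monotone, and its graph
$$\{(x,v)\mid\min\{x,F(x)-v\}=0\}$$
is subanalytic. With $\lambda_k=\alpha^{-k}$, the point $G_k(x^k)$ solves NCP($F^k$). Moreover $t_k\asymp\lambda_k$, and Assumption 3.1 (ii) holds.

Fix $p\in X$ and apply Lemma 4.2 with $\Phi=F^k$, $x=x^{k+1}$ and $v=c_k(p-x^k)$. If $L$ is a Lipschitz constant of $F$ on $B(p,1)$, then
$$\|x^{k+1}-p\|\le\|x^k-p\|+(L+3)(\beta/\alpha)^k .$$
Thus $\{x^k\}$ and $\{G_k(x^k)\}$ are bounded. Applying the lemma again, with $p=G_k(x^k)$ and $v=0$, we find $K_1$ such that
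$$\|x-G_k(x^k)\|\le K_1\|H_{F^k}(x)\|/c_k\qquad\text{for }x\in\{x^k,x^{k+1}\}.\tag{4.2}$$
By (4.1), the sequence is generated by Algorithm 2.3 with $\delta_k=K_1(\beta/\alpha)^k$. So Theorem 3.2 applies.

Since $t_k\asymp\lambda_k$, (3.1) gives $r_k=O(\|x^k-G_k(x^k)\|)$. With (2.1) and $\delta_k\to0$, this implies Q-linear convergence. The rest of (i) follows from (a) and (b).

As $H_{F^k}(x^k)=H_F(x^k)$, the same estimate and (4.2) give the first inequality in (ii). The second follows from
$$\|H_F(x^k)\|\le\|H_{F^{k-1}}(x^k)\|+c_{k-1}\|x^k-x^{k-1}\|\le2c_{k-1}\|x^k-x^{k-1}\| .$$

By (ii), $\rho_k\to0$ and $r_k=O(\rho_k^2)$. Hence $\|x^k-x^*\|$ and $\|F(x^k)-F(x^*)\|$ are eventually at most $\rho_k$. So a component of $x^k$ or $F(x^k)$ eventually exceeds $\rho_k$ if its limit is positive, and is eventually at most $\rho_k$ if its limit is zero. This proves (iii). □

Only the constants change if the minimum in $H_F$ is replaced by a comparable NCP function, such as the Fischer–Burmeister function. When $\|x^k-x^*\|\asymp c_k^{\,a}$, part (ii) shows that the computable number $\rho_k^2$ has exactly the order of the error.

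## 5 Examples

The first example shows that (3.1) is not uniform in the starting point.

**Example 5.1** Let $T(x)=(x_1,x_2^3)$, $\lambda_k=1$, $\delta_k=0$ and $x^0=(1,\xi)$. For $\xi=0$ we have $r_k=2^{-k}$, while $r_k\asymp k^{-1/2}$ for $\xi>0$. For small $\xi>0$ and $k=\lceil3\log_2(1/\xi)\rceil$,
$$r_k\ge\xi/2,\qquad t_ke(x^k)\le2k\xi^3.$$
Hence no single constant $K$ and starting index make (3.1) valid for all $\xi\in[0,1]$.

The second example shows that neither smoothness nor a Hölder error bound can replace subanalyticity.

**Example 5.2** Let $n=1$ and $\alpha=1/2$. Take a summable positive sequence with $2/3\le s_{k+1}/s_k\le3/2$, and put
$$x^k:=\sum_{l\ge k}s_l,\qquad F(x^{k+1}):=2^{-k}s_k\qquad(k\ge0).$$
These values of $F$ decrease with $k$. Let $F$ vanish on $(-\infty,0]$ and be constant on $[x^1,\infty)$. On $[x^{k+1},x^k]$, $k\ge1$, interpolate by an affine copy of a fixed nondecreasing $C^\infty$ function that is flat at both endpoints.

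On this interval $F^{(p)}=O(2^{-k}s_k^{1-p})$. So $F$ is monotone, Lipschitz and $C^1$. The unique solution of NCP($F$) is $0$, it is degenerate, and $\{x^k\}$ is an exact PPA sequence. Since $\rho_k^2\le3s_k$ for $k\ge1$, the rule misses the degenerate index whenever $(x^k)^2>3s_k$.

(a) Let $s_k=(k+4)^{-3/2}$. Then $F$ is $C^\infty$, and $(x^k)^2\ge4/(k+4)>3s_k$. The rule fails for every $k\ge1$.

(b) Let $s_k=(2/3)^{h_k}$, where $h_k=k$ for $k\le8$. Afterwards let $h_k$ fall in unit steps until $h_k\le k/8$, rise in unit steps until $h_k\ge k/2$, and so on. On $[x^{k+1},x^k]$ we have $x=O((2/3)^{k/8})$ and $F(x)\ge3^{-k}$, so a Hölder error bound holds. At a peak $k$ we have $h_k=k/2+O(1)$, and the next trough has height $k/6+O(1)$. Thus $(x^k)^2/s_k\to\infty$ along the peaks. Both (1.2) and the rule fail.

## 6 Application

Many splitting methods iterate an averaged mapping. For them, Theorem 3.2 gives an error estimate that uses only two iterates.

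**Theorem 6.1** *Let $G$ be an averaged mapping with a subanalytic graph and a fixed point. Let $x^{k+1}=G(x^k)$ have limit $x^*$, and put $\Delta_k:=\|x^k-x^{\lfloor k/2\rfloor}\|$. Then either the convergence is at least Q-linear, or*
$$\|x^k-x^*\|\asymp\Delta_k\asymp k^{-a}$$
*for a rational $a>0$. In both cases there is $K$, depending on the sequence, such that for all large $k$*
$$\|x^k-x^*\|\le K\min\{\Delta_k,\ k\|x^{k+1}-x^k\|\}.$$

**Proof.** By Theorem 3.2, only the assertions on $\Delta_k$ need proof. Put $h:=k-\lfloor k/2\rfloor\ge k/2$. In both cases there is a fixed integer $p\ge1$ with $r_{k+ph}\le r_k/2$ for all large $k$. Since $G$ is nonexpansive,
$$r_k/2\le\|x^{k+ph}-x^k\|\le p\,\Delta_k.$$
In the sublinear case we also have $\Delta_k\le2r_{\lfloor k/2\rfloor}=O(r_k)$. □

The theorem applies, for instance, to cyclic projections onto finitely many closed convex semialgebraic sets with a common point, since the composition of the projections is averaged and semialgebraic.

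It also gives a matrix counterpart of Theorem 4.1. Let $\mathcal L$ be a subspace of the symmetric $n\times n$ matrices, and consider the semidefinite program
$$\min\ \langle Q,Y\rangle\quad\text{subject to}\quad Y\in Y_0+\mathcal L,\quad Y\succeq0 .$$
A KKT pair consists of a feasible $Y$ and a matrix $Z\in Q+\mathcal L^\perp$ with $Z\succeq0$ and $YZ=0$. Let $\Pi_+$ and $\Pi$ be the projections onto the positive semidefinite cone and onto $Y_0+\mathcal L$. The Douglas–Rachford method [15] is
$$W^{k+1}=W^k-\Pi_+(W^k)+\Pi\bigl(2\Pi_+(W^k)-W^k-Q\bigr).$$

**Corollary 6.2** *Suppose that a KKT pair exists. Then $W^k$ converges to $W^*=Y^*-Z^*$ for some KKT pair $(Y^*,Z^*)$. Either the convergence is at least Q-linear, or $\|W^k-W^*\|\asymp k^{-a}$, where $a$ lies in a finite set of positive rationals depending only on $n$.*

*Let $\Delta_k:=\|W^k-W^{\lfloor k/2\rfloor}\|$. For all large $k$, the matrix $W^k$ has exactly $\operatorname{rank}Y^*$ eigenvalues above $\sqrt{\Delta_k}$ and exactly $\operatorname{rank}Z^*$ eigenvalues below $-\sqrt{\Delta_k}$.*

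**Proof.** The iteration mapping is firmly nonexpansive [15] and semialgebraic. Write $Y=\Pi_+(W)$ and $Z=Y-W$. Then $W$ is a fixed point if and only if $(Y,Z)$ is a KKT pair. So Theorem 6.1 applies.

The function $g$ of Section 3 remains semialgebraic when $Q$, $Y_0$, the orthogonal projector onto $\mathcal L$ and $W^*$ are treated as further variables. Theorem 2.2 (ii) therefore gives one finite set of exponents for all problems of order $n$.

Finally, the ordered eigenvalues of $W^k$ differ from those of $W^*$ by $O(\Delta_k)$, and $\Delta_k\to0$. Since $Y^*Z^*=0$, the matrix $W^*$ has $\operatorname{rank}Y^*$ positive and $\operatorname{rank}Z^*$ negative eigenvalues. This proves the last assertion. □

The number of remaining eigenvalues is $n-\operatorname{rank}Y^*-\operatorname{rank}Z^*$, which plays the role of $|C(x^*)|$. It is obtained here without strict complementarity, a Slater condition or an error bound.
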